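\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{The Worst-Case Subsidy for Envy-freeness and Equitability\\ with Normalized Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $m$ indivisible goods, each worth at most one, are divided among $n$ agents with additive valuations, a subsidy of $(n-1)m$ suffices for an outcome that is both envy-free and equitable. We determine how far this bound can be improved when all agents have the same total value and rate each good on the scale $\{0,1/K,\dots,1\}$, where $K\ge2$. For fixed $K$, if $m\to\infty$ and $n$ grows faster than $\log m/\log\log m$, the worst-case subsidy is $(\frac12+o(1))\,nm\log\log m/\log m$. More generally, let $\kappa$ be the least positive integer with $(K\sqrt\kappa)^\kappa\ge m$. As $\kappa\to\infty$, the worst-case subsidy is $\max\{n/\kappa-1,0\}\,m+o(nm/\kappa)$, uniformly in $n$ and $K$.
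\end{abstract}

\maketitle

\section{Introduction}

Money can make a division of indivisible goods fair. Suppose that $n$ agents have additive valuations over $m$ goods, each worth at most one. A subsidy of $n-1$ is then enough for envy-freeness~\cite{BDN20}, and the same amount is enough for equitability~\cite{WW25}. Aziz~\cite{Aziz21} showed that payments can also achieve the two properties together, but that the subsidy may have to be as large as $(n-1)m$. This is the cost of handing everything to one agent and compensating the others.

The instances behind this lower bound have an agent who values every good more than anyone else does. Equitability compares utilities across agents, so it is common to exclude such instances by \emph{normalizing} the valuations to have the same total. It is also natural to elicit values on a finite scale, such as `worthless', `useful' and `essential'. We ask how much of the subsidy can be saved under these two assumptions.

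\paragraph{Contributions}
Let $\sigma(n,m,K)$ be the worst-case subsidy for normalized additive valuations in which every good has a value in $\{0,1/K,\dots,1\}$. Throughout, $K\ge2$. We show that the saving is less than a logarithmic factor when there are many agents, even with only three possible values. For fixed $K$, if $m\to\infty$ and $n$ grows faster than $\log m/\log\log m$, then
\[
\sigma(n,m,K)=\Big(\frac12+o(1)\Big)\,nm\,\frac{\log\log m}{\log m}.
\]

This is a special case of Theorem~\ref{th:main}, which applies to every number of agents. Let $\kappa$ be the least positive integer with $(K\sqrt\kappa)^\kappa\ge m$. As $\kappa\to\infty$,
\[
\sigma(n,m,K)=\max\Big\{\frac n\kappa-1,\,0\Big\}\,m+o\Big(\frac{nm}{\kappa}\Big).
\]
Informally, the goods can always be spread over about $\kappa$ agents, and in the worst case no more than that.

The parameter $\kappa$ stays bounded when $m$ is polynomial in $K$. For fixed $n$ and $m=\lfloor K^\alpha\rfloor$ with non-integer $\alpha>0$, we find the limit of $\sigma/m$ as $K\to\infty$, which is a step function of $\alpha$ (Theorem~\ref{th:steps}). We also show that $\sigma=\Theta(nm/\kappa)$ for all $m$ and $K$, provided that $n$ exceeds $2\kappa$ by a large enough absolute constant (Corollary~\ref{cor:theta}).

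\section{Related Work}

Halpern and Shah~\cite{HS19} studied the subsidy needed for envy-freeness, and Brustle et al.~\cite{BDN20} proved that one unit per agent suffices for additive goods. Aziz~\cite{Aziz21} characterized the allocations that payments can make both envy-free and equitable under additive valuations. Wang and Wei~\cite{WW25} returned to the question and recorded $(n-1)m$ as the tight bound for goods, using an unnormalized instance. We know of no better published bound for normalized valuations with a general number of agents. Hosseini et al.~\cite{HPXZ26} do consider normalized valuations, but they relax both properties up to one item and use no money.

Our proofs rely on minimal zero-sum sequences of integer vectors. The greatest length of such a sequence in a box is called the Davenport constant of the box~\cite{PT15}. Long sequences arise from the anti-Hadamard matrices of Alon and V\~u~\cite{AV97}, which build on work of H\aa stad~\cite{Has94}. Kuhlmann, Oertel and Wengiel~\cite{KOW26} give further lower bounds in high dimension. They also note that an upper bound of the form $(O(K\sqrt d))^d$ for the box $[-K,K]^d$ follows from a recently announced Euclidean Steinitz theorem~\cite{Ope26}. Lemmas~\ref{lem:matrix} and~\ref{lem:davenport} are versions of these bounds, and we claim no novelty for their orders of magnitude. We prove the first because we need nonnegative entries and all parameter values. We derive the second from a theorem of Kulkarni, Reis and Rothvoss~\cite{KRR24}, using the rearrangement argument of Chobanyan~\cite{Cho94}.

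Repairing a rounded solution through short zero-sum sequences is familiar from proximity results in integer programming~\cite{EW20}. Dimension counting is a standard way to obtain consensus divisions that split few goods~\cite{GHIMS22}, but the number of split goods then grows with $n$. We avoid this dependence by an argument based on Bergman's logarithmic limit sets~\cite{Ber71}.

\section{Setup}

There is a set $N$ of $n\ge2$ agents and a set $T$ of $m\ge1$ goods. Each agent $i$ has an additive valuation $v_i$ with $v_i(t)\in\{0,1/K,\dots,1\}$ for all $t\in T$, where $K\ge2$ is an integer. The valuations are \emph{normalized}: there is a number $V$ with $v_i(T)=V$ for every $i$. Note that $V\le m$.

An \emph{allocation} $X=(X_1,\dots,X_n)$ divides all of $T$ into $n$ possibly empty bundles. We write
\[
SW(X)=\sum_{i\in N}v_i(X_i)\qquad\text{and}\qquad u(X)=\max_{i\in N}v_i(X_i).
\]
In an \emph{outcome} $(X,p)$, agent $i$ receives $X_i$ and pays $p_i$. The outcome is \emph{envy-free} if $v_i(X_i)-p_i\ge v_i(X_j)-p_j$ for all $i,j$. It is \emph{equitable} if $v_i(X_i)-p_i$ is the same for all $i$. If every $p_i\le0$, its \emph{subsidy} is $-\sum_ip_i$.

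An agent is a \emph{top bidder} for a bundle if nobody values that bundle more. An allocation is \emph{transfer-stable} if every agent is a top bidder for her own bundle. An agent who is a top bidder for two disjoint bundles is also one for their union.

\begin{lemma}[Aziz~\cite{Aziz21}]\label{lem:aziz}
An allocation $X$ can be made envy-free and equitable by payments if and only if it is transfer-stable. In that case, the least subsidy that does so is $n\,u(X)-SW(X)$.
\end{lemma}

Indeed, equitability means that $p_j=v_j(X_j)-c$ for a common utility $c$. Agent $i$ then does not envy $j$ exactly when $v_i(X_j)\le v_j(X_j)$, and all payments are nonpositive exactly when $c\ge u(X)$. Summing the inequalities $v_j(X_j)\ge v_1(X_j)$ shows that a transfer-stable allocation satisfies
\begin{equation}\label{eq:sw}
V\le SW(X)\le m.
\end{equation}

We define
\[
\sigma(n,m,K)=\max_{v_1,\dots,v_n}\ \min_{X\text{ transfer-stable}}\big(n\,u(X)-SW(X)\big),
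\]
where the maximum is over all valuations as above. If the payments must instead sum to zero, they are the Knaster payments $p_i=v_i(X_i)-SW(X)/n$ used in~\cite{Aziz21}. So $\sigma/n$ is also the worst-case value of the largest payment that some agent has to make under budget balance.

Finally, $x^+$ denotes $\max\{x,0\}$, logarithms are natural unless a base is shown, and
\[
\kappa=\kappa(m,K)=\min\{k\in\Z_{\ge1}:(K\sqrt k)^k\ge m\}.
\]

\section{Zero-sum sequences as obstacles to fairness}

We begin with a small instance in which normalization does not help one of the agents.

\begin{example}\label{ex:avg}
Let $K=4$, and consider the following values.
\begin{center}
\begin{tabular}{c|ccc}
 & $a$ & $b$ & $c$\\
\midrule
$1$ & $1$ & $1/4$ & $1/4$\\
$2$ & $0$ & $3/4$ & $3/4$\\
$3$ & $1/2$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
Since $v_3$ is the average of $v_1$ and $v_2$, agent $3$ is a top bidder only for bundles on which the other two agents agree. The differences $v_1(t)-v_2(t)$ are $1,-\frac12,-\frac12$, and no nonempty proper subset of them sums to zero. Hence a transfer-stable allocation gives agent $3$ either everything or nothing.\qed
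\end{example}

A finite sequence of vectors is \emph{zero-sum} if its terms add up to zero. A nonempty zero-sum sequence is \emph{minimal} if no nonempty proper subsequence is zero-sum. Subsequences need not be consecutive. To extend Example~\ref{ex:avg} to an average of $d+1$ agents, we look for long minimal sequences in
\[
G(d,L)=\Big\{g\in\{-L,\dots,L\}^{d+1}:\ \sum_i g(i)=0\Big\},
\]
where $d$ and $L$ are positive integers.

\begin{lemma}\label{lem:convert}
Let $A$ be a $d\times(d+1)$ matrix with entries in $\{0,\dots,L\}$ whose integer kernel consists of the integer multiples of a vector $a\neq0$. Then there are $g_0,\dots,g_d\in G(d,L)$ such that $|a_j|$ copies of $g_j$, for $j=0,\dots,d$, together form a minimal zero-sum sequence.
\end{lemma}
\begin{proof}
The linear map $\Delta(x)=(x_1,x_2-x_1,\dots,x_d-x_{d-1},-x_d)$ is injective and sends $\{0,\dots,L\}^d$ into $G(d,L)$. Let $g_j$ be $\sgn(a_j)$ times the image of column $j$ of $A$. A subsequence with $b_j\le|a_j|$ copies of $g_j$ is zero-sum exactly when $(\sgn(a_j)b_j)_j$ is an integer multiple of $a$. That multiple can only be $0$ or $a$.
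\end{proof}

\begin{lemma}\label{lem:matrix}
For all $d,L\ge1$, there is a matrix as in Lemma~\ref{lem:convert} with $\|a\|_1\ge(L\sqrt d/12)^d$.
\end{lemma}
\begin{proof}
For $0\le i\le d$, let $I(i)$ be the set of $b\ge1$ such that $2^b$ occurs in the binary expansion of $i$. Thus $i$ is determined by $I(i)$ and its parity. Define vectors $z_i,f_i\in\{0,1\}^{\{0,\dots,d\}}$ by
\begin{align*}
z_i(j)=1&\iff i\equiv j\ (\mathrm{mod}\ 2)\text{ and }I(i)\subseteq I(j),\\
f_i(j)=1&\iff i\equiv j\ (\mathrm{mod}\ 2)\text{ and }|I(i)\cap I(j)|\text{ is even}.
\end{align*}
We have $z_i(i)=1$ and $z_i(j)=0$ for $j<i$. Hence $z_0,\dots,z_d$ is a basis of $\Z^{d+1}$, and $z_d$ is the last unit vector.

The indicator that a finite set $S$ has even size is
\[
\frac{1+(1-2)^{|S|}}2=1+\sum_{\emptyset\ne R\subseteq S}\frac{(-2)^{|R|}}2.
\]
Taking $S=I(i)\cap I(j)$ expresses $f_i$ in terms of those $z_k$ for which $k\equiv i\pmod2$ and $I(k)\subseteq I(i)$. In particular,
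\[
f_i=\lambda_iz_i+\sum_{k<i}\lambda_{ik}z_k,\qquad |\lambda_i|\ge2^{|I(i)|-1},
\]
with integer coefficients.

For $c\in\{0,L\}^d$, let $A$ have rows $z_{i+1}+c_if_i$ for $i=0,\dots,d-1$. The two summands are supported on coordinates of opposite parity, so all entries lie in $\{0,1,L\}$. The substitution $y_i=\langle z_i,x\rangle$ is a bijection of $\Z^{d+1}$, and it turns $Ax=0$ into
\[
y_{i+1}=-c_i\Big(\lambda_iy_i+\sum_{k<i}\lambda_{ik}y_k\Big)\qquad(0\le i<d).
\]
The integer kernel is therefore generated by the solution $a$ with $y_0=1$.

For this solution, induction shows that $y_i$ is a multilinear polynomial in $c_0,\dots,c_{i-1}$ in which $c_0\cdots c_{i-1}$ has coefficient $\pm\lambda_0\cdots\lambda_{i-1}$. The alternating sum of $y_d=a_d$ over the $2^d$ choices of $c$ thus equals $\pm L^d\lambda_0\cdots\lambda_{d-1}$. For some choice,
\[
|a_d|\ge(L/2)^d\prod_{i<d}|\lambda_i|\ge(L/4)^d\,2^{\sum_{i<d}|I(i)|}.
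\]
At least $(d-2^b)/2$ of the integers $0,\dots,d-1$ have $2^b$ in their expansion. Summing over $1\le b<\lceil\log_2d\rceil$ gives $\sum_{i<d}|I(i)|\ge\frac d2\log_2d-\frac{3d}2$. Since $4\cdot2^{3/2}<12$, the lemma follows.
\end{proof}

We will need a sequence whose length is prescribed. It need not be minimal, as long as it has few disjoint zero-sum subsequences.

\begin{lemma}\label{lem:core}
Let $\mu$ be an integer with $1\le\mu\le(L\sqrt d/12)^d$, and let $\tau=\lceil\sqrt{(d+1)\log(2d+4)}\,\rceil$. There is a zero-sum sequence of $\mu$ vectors from $G(d,L)$, at most $3\tau$ of them marked, such that every nonempty zero-sum subsequence contains a marked term.
\end{lemma}
\begin{proof}
If $\mu\le3\tau$, take $\mu$ zero vectors and mark them all. Otherwise, take $a$ and $g_0,\dots,g_d$ from Lemmas~\ref{lem:convert} and~\ref{lem:matrix}, and put $\theta=(\mu-2\tau)/\|a\|_1\in(0,1)$. Independently round each $\theta|a_j|$ up or down to an integer $b_j$ with mean $\theta|a_j|$. By Hoeffding's inequality, each of the $d+2$ conditions
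\[
\Big|\sum_jb_j-(\mu-2\tau)\Big|\le\tau,\qquad\Big|\sum_jb_jg_j(i)\Big|\le L\tau\quad(1\le i\le d+1)
\]
fails with probability at most $2e^{-2\tau^2/(d+1)}\le2/(2d+4)^2$. Fix a rounding that satisfies them all.

The unmarked terms are $b_j$ copies of $g_j$ for each $j$. They form a proper subsequence of a minimal sequence, so they contain no nonempty zero-sum subsequence.

Let $r=\mu-\sum_jb_j\in[\tau,3\tau]$ and $e=-\sum_jb_jg_j$. It remains to write $e$ as a sum of $r$ vectors from $G(d,L)$, which will be the marked terms. Take $e(i)+Lr\in[0,2Lr]$ tokens of colour $i$ for each coordinate $i$, which makes $(d+1)Lr$ tokens in all. Line them up by colour and deal them cyclically into $r$ piles. Each pile gets $(d+1)L$ tokens, with at most $2L$ of any colour. Subtracting $L$ from each colour count of each pile gives the required vectors.
\end{proof}

The next lemma shows that minimal sequences cannot be much longer than those constructed above. Put
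\[
D(0)=1,\qquad D(d)=2(85K\sqrt d)^d\quad(d\ge1).
\]
We use the following consequence of~\cite[Theorem~1]{KRR24}. For any finite sequence of vectors in the Euclidean unit ball of $\R^d$, there are random signs such that every signed prefix sum $R$ satisfies $\mathbb E\exp(\langle R,e\rangle^2/100)\le2$ for every unit vector $e$. This implies $\mathbb E\langle R,e\rangle^2\le100$, and hence $\mathbb E\|R\|_2\le10\sqrt d$.

\begin{lemma}\label{lem:davenport}
Every zero-sum sequence in $\{-K,\dots,K\}^d$ can be partitioned into zero-sum subsequences of length at most $D(d)$.
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. For $d\ge1$, it suffices to bound the length $\ell$ of a minimal sequence. Order it so that its prefix sums $S_1,\dots,S_\ell$ minimize $\sum_k\|S_k\|_2$. The terms have norm at most $K\sqrt d$, so there are signs whose signed prefix sums satisfy $\sum_k\|R_k\|_2\le10dK\ell$.

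Now list the terms with sign $+$ in order, followed by the terms with sign $-$ in reverse order. In the new ordering, the prefix sum just after a term $k$ with sign $+$ is $(S_k+R_k)/2$. The prefix sum just before a term $k$ with sign $-$ is $-(S_k-R_k)/2$. These cover all nonzero prefix sums of the new ordering. By the choice of the original ordering,
\[
\sum_k\|S_k\|_2\le\frac12\sum_k\big(\|S_k\|_2+\|R_k\|_2\big),
\]
and therefore $\sum_k\|S_k\|_2\le10dK\ell$.

At least $\ell/2$ of the $S_k$ have norm at most $20dK$. By minimality, they are distinct integer points. The unit cubes centred at them have disjoint interiors and lie in a ball of radius $20.5dK$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $\ell/2\le(20.5\sqrt{2\pi e}\,K\sqrt d)^d\le(85K\sqrt d)^d$.
\end{proof}

\section{Necessary payments to achieve fairness}

Using Lemma~\ref{lem:core} as in Example~\ref{ex:avg} confines all the goods to about $d$ agents. On a coarse scale this loses a constant factor, because the average agent cannot value any of these goods near $1$. We therefore use the sequence only for a small core of goods. A few additional agents then force almost all the other goods to follow the core.

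\begin{lemma}\label{lem:lower}
For every $\varepsilon\in(0,1)$ there is a $d_0$ such that the following holds for all integers $d\ge d_0$ and all $n,K\ge2$. If $d\le m\le(K\sqrt d/36)^d$, then
\[
\sigma(n,m,K)\ge\Big((1-\varepsilon)\frac nd-1\Big)m.
\]
\end{lemma}
\begin{proof}
In this proof, $o(1)$ refers to $d\to\infty$ and is uniform in the other parameters. Put
\[
L=\lfloor K/2\rfloor,\qquad\delta=L/K,\qquad s=\lfloor d^{1/4}\rfloor,\qquad\mu=\Big\lfloor\frac m{1+s+s^2}\Big\rfloor.
\]
Then $1/3\le\delta\le1/2$, and $m\ge d$ gives $\mu=(1-o(1))m/s^2$. If $n<d+1+2s$, the claimed bound is negative for large $d$. So assume that $n\ge d+1+2s$.

The goods consist of a core $C$ of size $\mu$, sets $B_1,\dots,B_s$ of size $\mu$ each, and sets $F_1,\dots,F_s$ of size $s\mu$ each. Any remaining goods are worthless to everyone. Write $B=B_1\cup\dots\cup B_s$. Since $\mu\le m\le(L\sqrt d/12)^d$, Lemma~\ref{lem:core} provides a sequence $(g_t)_{t\in C}$ with at most $3\tau=o(d)$ marked goods.

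Let $v$ be the valuation that assigns $1-\delta$ to each good of $C\cup B$ and $1$ to each good of $F_1\cup\dots\cup F_s$. There are four types of agents, who value a bundle $S$ as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Agent & Value of $S$\\
\midrule
outer agent $i$, for $1\le i\le d+1$ & $v(S)+\frac1K\sum_{t\in S\cap C}g_t(i)$\\
first guard $i$, for $1\le i\le s$ & $v(S)+\delta(|S\cap B_i|-|S\cap C|)$\\
second guard $i$, for $1\le i\le s$ & $v(S)+\delta(|S\cap B|-|S\cap F_i|)$\\
each remaining (inner) agent & $v(S)$\\
\bottomrule
\end{tabular}
\end{center}
All values of goods lie in $\{0,1/K,\dots,1\}$, and every agent values $T$ at $v(T)$.

Let $X$ be transfer-stable, and consider an inner agent $j$. Comparison with the outer agents shows that every coordinate of $\sum_{t\in X_j\cap C}g_t$ is nonpositive. The coordinates add up to zero, so they all vanish. Hence $X_j\cap C$ is empty or contains a marked good. Comparison with the first guards gives $|X_j\cap B_i|\le|X_j\cap C|$ for every $i$. Thus an inner agent who holds a good of $B$ also holds a marked good.

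Let $H$ be the set of inner and outer agents who hold a good of $B$. We have shown that $|H|\le d+1+3\tau=(1+o(1))d$. Each $j\in H$ has $v_j(X_j)\le v(X_j)+\delta|X_j\cap C|$, so comparison with the second guards gives
\begin{equation}\label{eq:follow}
|X_j\cap F_i|\ge|X_j\cap B|-|X_j\cap C|\qquad(1\le i\le s).
\end{equation}
There are two cases.
\begin{enumerate}
\item The guards together hold at least $\mu$ goods of $B$. There are $2s$ guards, and they value each of these goods at $1/2$ or more. For large $d$,
\[
u(X)\ge\frac\mu{4s}=(1-o(1))\frac m{4s^3}\ge\frac md.
\]
\item The agents of $H$ together hold at least $(s-1)\mu$ goods of $B$. Summing~\eqref{eq:follow} over $H$ shows that they hold at least $(s-2)\mu$ goods of each $F_i$. They value each such good at $1$, so
\[
u(X)\ge\frac{s(s-2)\mu}{|H|}\ge(1-o(1))\frac md.
\]
\end{enumerate}
In both cases, the bound follows from Lemma~\ref{lem:aziz} and~\eqref{eq:sw}.
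\end{proof}

\section{Sufficient payments to achieve fairness}

For the upper bounds, we look for $q$ bundles of about the same size that have distinct top bidders. We first find a partition in which many agents are close to being top bidders for each part. We then remove a few goods from each part to control who its top bidder is. The following lemma performs the second step.

\begin{lemma}\label{lem:trim}
Let $P$ be a bundle, $b$ an agent, $U$ a set of at most $d$ agents, and $E$ a positive integer.
\begin{enumerate}
\item If $v_a(P)\le v_b(P)+E$ for all $a\in U$, then some $Y\subseteq P$ with $|P\setminus Y|\le E\,D(d)$ has $v_a(Y)\le v_b(Y)$ for all $a\in U$.
\item If $|v_a(P)-v_b(P)|\le E$ for all $a\in U$, then some $Y\subseteq P$ with $|P\setminus Y|\le E\,D(d)$ has $v_a(Y)=v_b(Y)$ for all $a\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in P$, let $g_t=(K(v_a(t)-v_b(t)))_{a\in U}\in\{-K,\dots,K\}^U$. By assumption, $-\sum_{t\in P}g_t=e+f$ for integer vectors with $\|e\|_\infty\le KE$ and $f\ge0$. In case~(ii), we can take $f=0$.

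Write $e$ as a sum of $E$ vectors in $\{-K,\dots,K\}^U$, and call these vectors red. Write $f$ as a sum of standard unit vectors. Together with the $g_t$, these vectors form a zero-sum sequence. Partition it by Lemma~\ref{lem:davenport}, and discard the parts that contain a red vector. At most $E\,D(d)$ goods are discarded.

Let $Y$ be the set of remaining goods. The sum $\sum_{t\in Y}g_t$ is the negative of the sum of the remaining unit vectors that came from $f$. It is therefore nonpositive in case~(i) and zero in case~(ii).
\end{proof}

For the first step, the difficulty is that $n$ may be exponential in $m$. We cannot then keep all agents nearly tied, and an agent whom we ignore may outbid the others. The next lemma lets us maintain a tie at the top while the identities of the tied agents change.

\begin{lemma}\label{lem:direction}
Let $A_1,\dots,A_q$ be finite families of linear forms on $\R^h$, each with at least $r\ge1$ members, counted with repetition. If $h>q(r-1)$, there is a $y\ne0$ such that, for every $j$, at least $r$ members of $A_j$ attain $\max_{f\in A_j}f(y)$.
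\end{lemma}
\begin{proof}
The required property is closed under taking limits of the forms and of a unit vector $y$. By compactness of the sphere, we may assume that the forms are rational, and after scaling that they are integral. For $z\in(\mathbb C\setminus\{0\})^h$, let $z^f$ be the monomial whose exponents are the coefficients of $f$.

Choose distinct numbers $\xi_f$ for the members $f$ of $A_j$. Let $\Lambda_j\subseteq\mathbb C^{A_j}$ consist of the vectors $(Q(\xi_f))_{f\in A_j}$, where $Q$ is a polynomial of degree at most $|A_j|-r$. This subspace has codimension $r-1$ and contains the all-ones vector. Each of its nonzero vectors has at least $r$ nonzero entries.

Consider the set
\[
Z=\{z\in(\mathbb C\setminus\{0\})^h:\ (z^f)_{f\in A_j}\in\Lambda_j\text{ for every }j\}.
\]
It contains $(1,\dots,1)$ and is defined by $q(r-1)<h$ Laurent polynomial equations. By Krull's height theorem, it has positive dimension. The map $z\mapsto(z,z^{-1})$ identifies $Z$ with a closed algebraic subset of $\mathbb C^{2h}$, and such a set is unbounded if its dimension is positive. Hence there are $z^{(k)}\in Z$ for which the vectors $x^{(k)}=(\log|z_i^{(k)}|)_i$ have norms tending to infinity.

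For each $j$, divide the vector $((z^{(k)})^f)_{f\in A_j}$ by the largest absolute value of its entries. Pass to a subsequence along which these $q$ vectors converge and $x^{(k)}/\|x^{(k)}\|_2$ converges to some $y$. The $j$th limit is a nonzero member of $\Lambda_j$, so at least $r$ of its entries are nonzero. For each such entry $f$, the difference $\max_{f'\in A_j}f'(x^{(k)})-f(x^{(k)})$ stays bounded. Dividing by $\|x^{(k)}\|_2$ shows that $f$ attains the maximum at $y$.
\end{proof}

\begin{lemma}\label{lem:ties}
Let $q\ge1$ and $1\le r\le n$, and let $w$ be an additive function with $w(t)\in[0,1]$ for each good $t$. There is a partition $P_1,\dots,P_q$ of $T$ such that, for every $j$,
\begin{enumerate}
\item $w(P_j)\le w(T)/q+qr$, and
\item at least $r$ agents $b$ have $v_b(P_j)\ge\max_{a\in N}v_a(P_j)-qr$.
\end{enumerate}
\end{lemma}
\begin{proof}
A fractional partition $x=(x_1,\dots,x_q)$ consists of nonnegative vectors in $\R^T$ that add up to the all-ones vector. Extend $w$ and the valuations linearly. Consider the fractional partitions in which every $x_j$ has $w(x_j)=w(T)/q$ and has at least $r$ top bidders. They form a compact set. By normalization, this set contains the partition that splits every good equally. Choose a member $x$ of maximum Euclidean norm, and let $k$ be the number of goods that it splits.

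Suppose that $k>qr$. The directions $y=(y_1,\dots,y_q)$ that vanish outside the support of $x$ and satisfy $\sum_jy_j=0$ form a space of dimension at least $k$. Impose $\langle x,y\rangle=0$ and $w(y_j)=0$ for all $j<q$, which also forces $w(y_q)=0$. The remaining space has dimension at least $k-q>q(r-1)$.

Apply Lemma~\ref{lem:direction} on this space, where $A_j$ consists of the forms $y\mapsto v_a(y_j)$ for the top bidders $a$ of $x_j$. For the resulting $y$ and small $\eta>0$, the point $x+\eta y$ is a fractional partition with the same weights and with at least $r$ top bidders for each part. Its norm is larger than that of $x$, a contradiction.

Thus $k\le qr$. Put each split good into an arbitrary part. On every part, this changes $w$ and each difference $v_a-v_b$ by at most $qr$.
\end{proof}

We now derive two upper bounds. In the first, the error per agent does not depend on $n$.

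\begin{lemma}\label{lem:many}
For $1\le q\le n$, we have $\sigma(n,m,K)\le nm/q+2nq^3D(q-1)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ties} with $r=q$ and $w(S)=|S|$. We choose bundles $Y_j\subseteq P_j$ with distinct top bidders $a_j$, one after another.

At step $j$, let $U=\{a_1,\dots,a_{j-1}\}$. Since $|U|<q$, some $b\notin U$ values $P_j$ within $q^2$ of its highest value. Lemma~\ref{lem:trim}(i) removes at most $q^2D(q-1)$ goods and leaves a bundle $Y_j$ that $b$ values at least as much as every member of $U$ does. So $Y_j$ has a top bidder $a_j\notin U$.

Give $Y_j$ to $a_j$, and give each removed good to one of its top bidders. The allocation $X$ is transfer-stable, and
\[
u(X)\le m/q+q^2+q^3D(q-1)\le m/q+2q^3D(q-1).
\]
Its subsidy is at most $n\,u(X)$.
\end{proof}

The second bound is better when there are few agents. It has a smaller main term, and it uses zero-sum sequences in one dimension fewer.

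\begin{lemma}\label{lem:few}
For $2\le q\le n$, we have $\sigma(n,m,K)\le(n/q-1)m+2n^2q^2D(q-2)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ties} with $r=n$ and $w=v_1$. Any two agents' values for $P_j$ differ by at most $qn$, and all of them are at most $V/q+2qn$. Put $\rho=qnD(q-2)$. A \emph{trim} of $P_j$ is a subset that omits at most $\rho$ of its goods. By Lemma~\ref{lem:trim}(ii), any $q-1$ or fewer agents agree on the value of some trim of $P_j$.

Let $W_j$ be the set of agents who are top bidders for at least one trim of $P_j$. We claim that $|W_j|\ge q-1$. Otherwise, choose $b\notin W_j$ and a trim on which the agents of $W_j\cup\{b\}$ agree. This trim has a top bidder in $W_j$. Then $b$ is a top bidder too, a contradiction.

There are two cases.
\begin{enumerate}
\item The sets $W_1,\dots,W_q$ have distinct representatives. Give each representative a trim of the corresponding part for which she is a top bidder. Give each omitted good to one of its top bidders.
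\item They do not. By Hall's theorem, they all equal one set $W$ of size $q-1$. For $j<q$, choose a trim $Y_j$ of $P_j$ on which the agents of $W$ agree. They are then all top bidders for $Y_j$. Give one of these $q-1$ trims to each member of $W$, and let $R$ be the set of all other goods. For $a\in W$ and $b\notin W$,
\[
v_a(R)=V-\sum_{j<q}v_a(Y_j)\le V-\sum_{j<q}v_b(Y_j)=v_b(R).
\]
Since $|W|<n$, some top bidder for $R$ lies outside $W$. Give $R$ to her.
\end{enumerate}
In both cases, the allocation $X$ is transfer-stable. Each bundle consists of a subset of one $P_j$ and at most $q\rho$ further goods. Hence
\[
u(X)\le V/q+2qn+q\rho\le V/q+2nq^2D(q-2).
\]
By~\eqref{eq:sw}, the subsidy is at most $n\,u(X)-V$. The lemma follows because $V\le m$.
\end{proof}

\section{The worst-case subsidy}

Combining the last two sections gives our main result.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there is a $\kappa_0$ such that the following holds. For all $n\ge2$, $K\ge2$ and $m$ with $\kappa=\kappa(m,K)\ge\kappa_0$,
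\[
\Big|\,\sigma(n,m,K)-\Big(\frac n\kappa-1\Big)^{\!+}m\,\Big|\le\varepsilon\,\frac{nm}\kappa.
\]
\end{theorem}
\begin{proof}
It suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/2$. Throughout, $\kappa$ is sufficiently large in terms of $\varepsilon$ alone. Put $\beta=K\sqrt{\kappa-1}\ge\sqrt\kappa$. The definition of $\kappa$ gives
\[
\beta^{\kappa-1}<m\le(K\sqrt\kappa)^\kappa.
\]

For the lower bound, let $d=\lceil(1+\varepsilon)\kappa\rceil$. Then $d\le m$. Once $(K\sqrt\kappa)^\varepsilon\ge36^{1+\varepsilon}$, we also have
\[
(K\sqrt d/36)^d\ge(K\sqrt\kappa/36)^{(1+\varepsilon)\kappa}\ge(K\sqrt\kappa)^\kappa\ge m.
\]
Since $d\le(1+2\varepsilon)\kappa$, Lemma~\ref{lem:lower} gives $\sigma\ge((1-3\varepsilon)n/\kappa-1)m$. Together with $\sigma\ge0$, this is the required lower bound.

For the upper bound, let $q=\lfloor(1-\varepsilon)\kappa\rfloor$, so that $2\le q\le\kappa-1$. Then
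\[
\frac{D(q)}m\le\frac{2(85\beta)^{(1-\varepsilon)\kappa}}{\beta^{\kappa-1}}\le2\cdot85^\kappa\,\kappa^{(1-\varepsilon\kappa)/2}\le\kappa^{-6}.
\]
If $n\ge\kappa^2$, apply Lemma~\ref{lem:many} and use $m\le nm/\kappa^2$. If $n<\kappa^2$, apply Lemma~\ref{lem:few} with $\min\{q,n\}$ in place of $q$. Either way,
\[
\sigma\le\Big(\frac nq-1\Big)^{\!+}m+\frac{3nm}{\kappa^2}\le\Big(\frac n\kappa-1\Big)^{\!+}m+\Big(\frac\kappa q-1+\frac3\kappa\Big)\frac{nm}\kappa.
\]
The last bracket tends to $\varepsilon/(1-\varepsilon)\le2\varepsilon$, so it is eventually at most $3\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $K\ge2$ and let $m\to\infty$.
\begin{enumerate}
\item If $n\log\log m/\log m\to\infty$, then $\sigma(n,m,K)=(\frac12+o(1))\,nm\log\log m/\log m$.
\item If $n\log\log m/\log m\to c<\infty$, then $\sigma(n,m,K)/m\to(c/2-1)^+$.
\end{enumerate}
\end{corollary}
\begin{proof}
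For fixed $K$, the logarithm of $(K\sqrt k)^k$ is $(\frac12+o(1))k\log k$. Hence $\kappa=(2+o(1))\log m/\log\log m$, and Theorem~\ref{th:main} applies.
\end{proof}

On a fixed scale, the worst-case subsidy thus becomes comparable to the number of goods when the number of agents passes $2\log m/\log\log m$. If we give up the leading constant, the assumption that $\kappa$ is large can be dropped.

\begin{corollary}\label{cor:theta}
There are absolute constants $c_1,c_2,n_0>0$ such that, for all $m\ge1$, $K\ge2$ and $n\ge2\kappa+n_0$,
\[
c_1\frac{nm}\kappa\le\sigma(n,m,K)\le c_2\frac{nm}\kappa.
\]
\end{corollary}
\begin{proof}
Take an integer $\kappa_0$ from Theorem~\ref{th:main} with $\varepsilon=1/4$. For $\kappa\ge\kappa_0$ and $n\ge2\kappa$, the theorem places $\sigma$ between $nm/(4\kappa)$ and $5nm/(4\kappa)$.

For $\kappa<\kappa_0$, the upper bound follows from $\sigma\le(n-1)m$. Fix an integer $d\ge36^2\kappa_0$ for which Lemma~\ref{lem:lower} holds with $\varepsilon=1/2$, and let $n_0=4d$. Then $m\le(K\sqrt d/36)^d$. If $m\ge d$, that lemma gives $\sigma\ge nm/(4d)$. If $m<d$, the instance in which all values equal $1$ gives $\sigma\ge n-m\ge nm/(2d)$.
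\end{proof}

When the scale is so fine that $m$ is a power of $K$, each single agent who can be served affects the leading constant. The saving of one dimension in Lemma~\ref{lem:few} determines that constant for fixed $n$.

\begin{theorem}\label{th:steps}
Fix $n\ge2$ and a non-integer $\alpha>0$, and let $m=\lfloor K^\alpha\rfloor$. Then
\[
\lim_{K\to\infty}\frac{\sigma(n,m,K)}m=\Big(\frac n{\lceil\alpha\rceil+1}-1\Big)^{\!+}.
\]
\end{theorem}
\begin{proof}
Let $d=\lceil\alpha\rceil$, so that $d-1<\alpha<d$. The upper bound follows from Lemma~\ref{lem:few} with $q=\min\{n,d+1\}$, because $D(q-2)=O(K^{d-1})=o(m)$.

For the lower bound, we may assume that $n>d+1$. Let $L$ be the largest integer for which $\ell=1+L+\dots+L^d$ is at most $m$. Then $L\to\infty$, $L=o(K)$ and $\ell=(1-o(1))m$. The integer solutions of the equations $Lx_i+x_{i+1}=0$, for $0\le i<d$, are the multiples of $(1,-L,\dots,(-L)^d)$. Lemma~\ref{lem:convert} therefore gives a minimal zero-sum sequence $g_1,\dots,g_\ell$ in $G(d,L)$.

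Let agent $i\le d+1$ value good $t\le\ell$ at $1-L/K+g_t(i)/K$, and let every other agent value it at $1-L/K$. The remaining goods are worthless. For large $K$, this is a normalized instance on the given scale.

As in Example~\ref{ex:avg}, a transfer-stable allocation $X$ gives each agent $i>d+1$ either all or none of the first $\ell$ goods. Those goods are therefore held by at most $d+1$ agents. Each of them is worth at least $1-2L/K$ to everyone, so $u(X)\ge(1-o(1))m/(d+1)$. Lemma~\ref{lem:aziz} and~\eqref{eq:sw} complete the proof.
\end{proof}

\section{Conclusions}

We have determined how much normalization and a finite rating scale reduce the $(n-1)m$ subsidy of Aziz~\cite{Aziz21} for additive goods. On any fixed scale with at least three equally spaced levels, and with many agents, the reduction is by a factor of $(2+o(1))\log m/\log\log m$. The obstacle is arithmetic: an agent whose valuation is an average of others can only receive a bundle on which they all agree exactly.

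Our upper bounds are existence results, and we have not shown that they can be attained in polynomial time. It would also be interesting to describe the transitions in Theorem~\ref{th:steps} at integer values of $\alpha$.

\end{document}
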